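# On the sample sizes for which a randomly-shifted lattice rule has a normal error

Claude

*Autonomous unpublished manuscript*

**Abstract:** In fixed dimension, the error of a randomly-shifted lattice rule need not become normal as the number $n$ of points grows, although it often looks normal in simulations. We ask for which $n$ it is normal when the integrand is a product $\prod_{j=1}^s\phi(u_j)$, where $\phi$ is a fixed, mildly regular function with $\int\phi^2=1$. We let $s\to\infty$, take $n$ prime with $\log n\sim\lambda s$, and condition on a generating vector drawn uniformly at random. The answer is governed by $H_-=\int\phi^2\log\phi^2$ and $H_+=-\sum_h|\hat\phi(h)|^2\log|\hat\phi(h)|^2$, the two sides of Hirschman's entropic uncertainty inequality. If $H_-<\lambda<H_+$, all but a vanishing fraction of the lattices obey a central limit theorem with the Monte Carlo variance. If $\lambda<H_-$, they have the same non-normal stable limit as Monte Carlo. If $\lambda>H_+$, under conditions on $\hat\phi$ that hold for every nonconstant polynomial, the error is exponentially smaller than for Monte Carlo and has a non-normal limit law that depends on the lattice. We also obtain the limit law when $\log n$ is within $O(\sqrt s)$ of either threshold.

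**AMS 2000 subject classifications:** Primary 60F05; secondary 62E20, 65C05.

**Keywords and phrases:** Quasi-Monte Carlo, lattice rule, limit theorem, uncertainty principle, random energy model.

## 1. Introduction

A randomly-shifted rank-1 lattice rule estimates $\mu=\int_{[0,1)^s}f(\mathbf u)\,d\mathbf u$ from the points
$$\mathbf U_i=(i\mathbf a/n+\mathbf U)\bmod 1,\qquad i\in\mathbb Z_n,$$
where $\mathbf a\in\mathbb Z_n^s$ is the generating vector and $\mathbf U\sim U(0,1)^s$. Its error is
$$g_n(\mathbf U)=Q_n(f)-\mu,\qquad Q_n(f)=\frac1n\sum_{i\in\mathbb Z_n}f(\mathbf U_i).$$
Confidence intervals are usually computed from a few independent shifts of one lattice. The distribution that matters is therefore that of $g_n(\mathbf U)$ given $\mathbf a$.

L'Ecuyer, Munger and Tuffin (2010) showed that this error need not obey a central limit theorem (CLT) when $s$ is fixed and $n\to\infty$. They also gave conditions for a CLT when $n$ is fixed, $s\to\infty$, and $f$ is a sum of one-dimensional functions. Their Example 20 is explained by neither result. There, $f(\mathbf u)=\prod_j(u_j-1/2)$ and $n=8192$, and the error departs clearly from normality only at $s=20$. Adding coordinates thus helps for a sum but can hurt for a product. This raises the question studied here: for a product integrand, which pairs $(n,s)$ give a normal error?

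Earlier limit theorems concern other regimes. CLTs are known for Latin hypercube sampling (Owen, 1992), for scrambled nets (Loh, 2003), and for general randomized quasi-Monte Carlo when the number of replicates grows (Nakayama and Tuffin, 2024). In fixed dimension, lattice point counts in random boxes have normal limits for algebraic lattices (Beck, 2001; Levin, 2013) and Cauchy limits for random Kronecker sequences (Dolgopyat and Fayad, 2020). In growing dimension, Ji (2026) obtains normal and lognormal limits for the number of integer points in a shifted ball.

The closest results are for sums of *independent* random products or exponentials, that is, for plain Monte Carlo (MC). These sums pass from a stable to a normal limit at a single threshold, as in the random energy model (Bovier, Kurkova and Löwe, 2002; Ben Arous, Bogachev and Molchanov, 2005; Cranston and Molchanov, 2005). Lattice points are at best pairwise independent, which does not suffice for a CLT (Janson, 1988).

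We show that a typical lattice rule has *two* thresholds. Let $f(\mathbf u)=\prod_j\phi(u_j)$ with $\phi$ as in Assumption A below, let $n$ be prime with $\log n\sim\lambda s$, and let $\mathbf a$ be uniform. With $H_-$ and $H_+$ as in the abstract, the regimes are as follows. The last one needs two further conditions on $\hat\phi$, stated in Theorem 9.

| Regime | What drives the error | Limit law given $\mathbf a$ |
|---|---|---|
| $\lambda<H_-$ | a few large function values | stable, the same as for MC |
| $H_-<\lambda<H_+$ | many points and many frequencies | normal, with the MC variance |
| $\lambda>H_+$ | a few large Fourier coefficients | non-normal, lattice-dependent, on a smaller scale than MC |

The middle regime is never empty, because a function and its Fourier transform cannot both be concentrated. Its upper end, $n\approx e^{sH_+}$, is also the sample size at which a typical lattice starts to reduce the variance. So for these integrands, away from the thresholds, normality and variance reduction exclude each other. To our knowledge, neither the CLT in this regime nor the second threshold has been obtained before.

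We do not treat unequal factors, composite $n$, or generating vectors optimized component by component. When $\log n$ lies outside the window at a distance between the orders $\sqrt s$ and $s$, we show only that $\sqrt n\,g_n(\mathbf U)\to0$.

Section 2 fixes the setting and collects some tools. Section 3 proves the CLT, including its form at the two thresholds. Section 4 treats the other two regimes, and Section 5 returns to the example above. The main technical step is in Appendix A.

## 2. Lattice rules for product integrands

### 2.1. Definitions

We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$, $\hat\phi(h)=\int_0^1\phi(u)e(-hu)\,du$, and $\phi^{\otimes s}(\mathbf u)=\prod_{j=1}^s\phi(u_j)$. Limits are for $s\to\infty$ unless stated otherwise. The following is assumed throughout.

**Assumption A.** The function $\phi:[0,1]\to\mathbb R$ is Lipschitz, has finitely many monotone pieces, and is not a trigonometric polynomial. It satisfies $\int\phi^2=1$, and $\log|\phi|$ is integrable. The integrand is $f=\phi^{\otimes s}$. The number $n=n(s)$ is prime and $(\log n)/s\to\lambda\in(0,\infty)$. The vector $\mathbf a$ is uniform on $\mathbb Z_n^s$ and independent of $\mathbf U$.

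Every nonconstant polynomial qualifies after scaling, with or without the baker's transformation. The assumption implies that $\hat\phi(h)=O(1/|h|)$, that $|\phi|$ is not constant, and that $|\hat\phi(0)|<1$. The MC variance is $(1-\mu^2)/n\sim1/n$. The lattice is projection-regular with probability at least $1-s/n$, so we could equally draw $\mathbf a$ among the projection-regular vectors.

Distances between laws are measured in the bounded-Lipschitz metric. To study a conditional law $\mathcal L(Y\mid\mathbf a)$, we compute a copy $Y'$ of $Y$ from the same $\mathbf a$ and an independent shift. If $(Y,Y')$ converges in distribution to a product law $\gamma\otimes\gamma$, then $\mathcal L(Y\mid\mathbf a)\to\gamma$ in probability. Indeed, for bounded continuous $\omega$, the first two moments of $\mathbb E[\omega(Y)\mid\mathbf a]$ tend to $\int\omega\,d\gamma$ and its square.

### 2.2. Two entropies

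For the values $p>0$ at which they are finite, let
$$\psi_-(p)=\log\int_0^1|\phi|^p,\qquad \psi_+(p)=\log\sum_{h\in\mathbb Z}|\hat\phi(h)|^p .$$
Then $\nu_p=|\phi|^pe^{-\psi_-(p)}$ is a density on $[0,1]$ and $\rho_p=|\hat\phi|^pe^{-\psi_+(p)}$ is a symmetric probability on $\mathbb Z$. Define
$$H_-(p)=\int\nu_p\log\nu_p=p\psi_-'(p)-\psi_-(p),\qquad H_+(p)=-\sum\rho_p\log\rho_p=\psi_+(p)-p\psi_+'(p).$$
The first function increases strictly from $H_-(0+)=0$, and the second decreases strictly. We put $H_\pm=H_\pm(2)$ and $\sigma_\pm^2=4\psi_\pm''(2)\in(0,\infty)$. Thus $H_-$ and $\sigma_-^2$ are the mean and variance of $\log\phi^2$ under $\nu_2$. Likewise, $H_+$ and $\sigma_+^2$ are those of $-\log|\hat\phi|^2$ under $\rho_2$.

The inequality $H_-\le H_+$ is due to Hirschman (1957), and Özaydin and Przebinda (2004) studied its equality cases. We include the interpolation argument for the strict form that we need.

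**Proposition 1.** *We have $0<H_-<H_+$.*

*Proof.* The first inequality holds because $|\phi|$ is not constant. For the second, let $c_h=\hat\phi(h)$, $\phi_z=\operatorname{sgn}(\phi)|\phi|^{2z}$, and
$$G(z)=\sum_{h:\,c_h\ne0}\bar c_h|c_h|^{2z-1}\hat\phi_z(h).$$
This function is analytic for $\Re z>1/4$ and bounded on the strip $1/2\le\Re z\le1$. On the left edge, $|G|\le1$ by the Cauchy–Schwarz inequality. On the right edge, $|G|\le\sum|c_h|^2\|\phi_z\|_1=1$. Hence $|G|\le1$ on the strip. Moreover, $G(1/2)=1$ and $G'(1/2)=H_--H_+$.

Since $\phi_1$ is real and nonzero almost everywhere, $|\hat\phi_1(h)|<1$ for $h\neq0$, so $|G(1)|<1$. The harmonic function $1-\Re G$ is therefore positive inside the strip and vanishes at $1/2$. Hopf's boundary lemma gives $G'(1/2)<0$. □

### 2.3. Integration error

Let $L_s^*=\{\mathbf h\in\mathbb Z^s:\mathbf h\cdot\mathbf a\equiv0\bmod n\}$ be the dual lattice. For real $G\in L^2$, we have the standard expansion (Sloan and Joe, 1994)
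$$Q_n(G)-\int G=\sum_{\mathbf 0\ne\mathbf h\in L_s^*}\hat G(\mathbf h)e(\mathbf h\cdot\mathbf U).\tag{1}$$
Any $r$ vectors that are linearly independent modulo $n$ all lie in $L_s^*$ with probability $n^{-r}$. Consequently,
$$\mathbb E\Big(Q_n(G)-\int G\Big)^2\le\frac{\|G\|_2^2}{n}+\Delta(G),\qquad \Delta(G)=\sum_{\mathbf 0\ne\mathbf h\in n\mathbb Z^s}|\hat G(\mathbf h)|^2.\tag{2}$$
Here and below, unconditional expectations are over both $\mathbf a$ and $\mathbf U$.

**Lemma 2.** *(i) If $\hat\phi(h)=O(|h|^{-\kappa})$ with $\kappa\ge1$, then $\Delta(f)=O(sn^{-2\kappa})$.*

*(ii) Fix $\ell\ge0$ and let $F=\phi^{\otimes(s-\ell)}$ act on the first $s-\ell$ coordinates. Let $\tau:\mathbb R\to\mathbb R$ be Lipschitz and of bounded variation. If $\|F\|_p/t$ is exponentially small in $s$ for some fixed $p>0$, then*
$$\operatorname{Var}\sum_i\tau(F(\mathbf U_i)/t)\le n\,\mathbb E\,\tau(F(\mathbf U)/t)^2+o(1).$$

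*Proof.* Part (i) follows from $\Delta(f)\le s\sum_{k\neq0}|\hat\phi(kn)|^2$.

For (ii), we may assume $p\le1$. Let $G=\tau(F/t)$. Then $\Delta(G)$ is the variance of
$$\bar G(\mathbf v)=n^{-s}\sum_{\mathbf k\in\{0,\dots,n-1\}^s}G((\mathbf k+\mathbf v)/n)$$
for uniform $\mathbf v\in[0,1)^s$. The total variation of $G$ in coordinate $j$ is at most $C\min(1,|y|/t)\le C|y/t|^p$, where $y$ is the product of the other factors of $F$. Since $|\phi|^p$ has bounded variation, the average of $|y|^p$ over any shifted grid is at most $(\|\phi\|_p^p+C/n)^{s-\ell-1}=O(\|F\|_p^p)$. Changing $v_j$ therefore changes $\bar G$ by $O(n^{-1}(\|F\|_p/t)^p)$. Summing over $j$ gives $n^2\Delta(G)\to0$, and (2) concludes. □

The next lemma will show that short linear relations between frequencies are rare.

**Lemma 3.** *Let $\rho$ be a probability on $\mathbb Z^d$ whose support lies in no affine hyperplane, extended by zero to $\mathbb Q^d$. The invertible affine maps $T$ of $\mathbb Q^d$ that preserve $\rho$ form a finite group. There is $\theta<1$ such that all other invertible affine maps satisfy $\sum_x\sqrt{\rho(x)\rho(Tx)}\le\theta$.*

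*Proof.* The sum equals $1-\frac12\|\sqrt\rho-\sqrt{\rho\circ T}\|_2^2$. Choose an affine basis $x_0,\dots,x_d$ in the support. If the sum is close enough to 1, then $\rho(Tx_l)\ge\rho(x_l)/4$ for every $l$. This leaves finitely many maps $T$, which proves both assertions. □

For $\rho=\rho_p$, the group consists of the two maps $x\mapsto\pm x$.

## 3. Error distribution between the two thresholds

### 3.1. Limit theorem

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Suppose that the two limits*
$$x_\pm=\lim_{s\to\infty}\frac{\log n-sH_\pm}{\sigma_\pm\sqrt s}$$
*exist in $[-\infty,\infty]$. Then, in probability,*
$$\mathcal L\big(\sqrt n\,g_n(\mathbf U)\mid\mathbf a\big)\to N\big(0,\ \Phi(x_-)-\Phi(x_+)\big)\tag{3}$$
*and*
$$n\operatorname{Var}[g_n(\mathbf U)\mid\mathbf a]\to1-\Phi(x_+).\tag{4}$$
*In particular, the limit in (3) is $N(0,1)$ if $H_-<\lambda<H_+$.*

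By Proposition 1, $x_+>-\infty$ forces $x_-=+\infty$, so the variance in (3) is nonnegative. The two edges of the window behave differently. At the upper edge, the variance drops below that of MC and the standardized error remains $N(0,1)$. At the lower edge, a fraction $1-\Phi(x_-)$ of the variance is carried by rare shifts and disappears from the limit law. The latter effect is known for independent terms (Bovier, Kurkova and Löwe, 2002). The profile in (4) has the same form as the second-order limits in source coding and hashing (Hayashi, 2008).

Since Student's statistic is scale invariant, we obtain the following consequence.

**Corollary 5.** *Suppose that $x_->-\infty$ and $x_+<\infty$, and fix $m\ge2$. The coverage probability, given $\mathbf a$, of the Student interval based on $m$ independent shifts converges in probability to its nominal level.*

### 3.2. A CLT for weighted sums

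To prove the theorem, we condition on all but a fixed number $\ell$ of coordinates. This turns the error into a weighted sum along an $\ell$-dimensional lattice.

Let $D=\ell^2$, let $\phi_D(u)=\sum_{|h|\le D}\hat\phi(h)e(hu)$, and put $\xi=\phi_D^{\otimes\ell}$. Then $\|\phi-\phi_D\|_2^2=O(\ell^{-2})$ and $\|\xi\|_2^2=1-O(1/\ell)$. For $w:\mathbb Z_n\to\mathbb R$, write $W(x)=\sum_iw(i)e(ix/n)$. Norms of $w$ refer to counting measure and norms of $W$ to the uniform probability on $\mathbb Z_n$, so $\|W\|_2=\|w\|_2$. For deterministic weights $w_1,w_2$, define
$$S_c=\sum_{i\in\mathbb Z_n}w_c(i)\,\xi(i\mathbf b/n+\mathbf Y_c),\qquad c=1,2,$$
where $\mathbf b\in\mathbb Z_n^\ell$ and $\mathbf Y_1,\mathbf Y_2\in[0,1)^\ell$ are independent and uniform.

**Proposition 6.** *Given $K\ge1$ and $\eta>0$, for every sufficiently large $\ell$ there is $\delta>0$ with the following property. If $n>1/\delta$ is prime and*
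$$\|w_c\|_\infty\le\delta,\qquad\|W_c\|_4\le K,\qquad|W_c(0)|\le K\qquad(c=1,2),$$
*then the law of $(S_1,S_2)$ is within distance $\eta$ of $N(0,\|w_1\|_2^2)\otimes N(0,\|w_2\|_2^2)$.*

The proof is in Appendix A. The hypotheses ask the weights to be spread out both in space and in frequency. These two requirements produce the two thresholds.

### 3.3. Proof of Theorem 4

Fix $\ell\ge0$ and let $F=\phi^{\otimes(s-\ell)}$. The classical CLT under the product measures built from $\nu_2$ and $\rho_2$ gives, for each fixed $y>0$,
$$\mathbb E[F^2;\,F^2\le yn]\to\Phi(x_-),\qquad\sum_{\mathbf h:\,|\hat F(\mathbf h)|^2>y/n}|\hat F(\mathbf h)|^2\to\Phi(x_+).\tag{5}$$
These limits do not depend on $y$. Splitting each quantity below at a second level $y'$, and letting $y'$ tend to $\infty$ or $0$, we obtain
$$n\,\mathbb P[F^2>yn]\to0,\qquad N:=\#\{\mathbf h:|\hat F(\mathbf h)|^2>1/n\}=o(n),\qquad n\!\!\sum_{|\hat F(\mathbf h)|^2\le1/n}\!\!|\hat F(\mathbf h)|^4\to0.\tag{6}$$

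Split the Fourier series as $F=F_1+F_2+F_3$. Among the frequencies with $0<\|\mathbf h\|_\infty\le s^2$, those with $|\hat F(\mathbf h)|^2\le1/n$ go to $F_1$ and the others to $F_2$. The rest is $F_3$. Then
$$\|F_3\|_2^2\le\hat\phi(0)^{2(s-\ell)}+O(1/s)\to0,\qquad\|F_2\|_2^2\to\Phi(x_+),\qquad\|F_2\|_\infty\le\sqrt N.$$
We verify the hypotheses of Proposition 6 for the weights $w(i)=F_1(\mathbf U_i)/\sqrt n$.

*Step 1: the largest weight.* By (6), $\max_i|F(\mathbf U_i)|=o_P(\sqrt n)$ and $\|F_2\|_\infty=o(\sqrt n)$. Also $Q_n(F_3^2)=o_P(1)$, because its mean tends to zero. Hence $\|w\|_\infty=o_P(1)$.

*Step 2: the sum of squares.* Let $\tau(y)=\min(y^2,1)$. With probability tending to one, $Q_n(F^2)=\sum_i\tau(F(\mathbf U_i)/\sqrt n)$. By (5) and (6), this sum has mean tending to $\Phi(x_-)$. By Lemma 2(ii), its variance is at most $y+n\mathbb P[F^2>yn]+o(1)$ for every $y>0$. Thus $Q_n(F^2)\to\Phi(x_-)$ in probability, and the same holds for $Q_n((F_1+F_2)^2)$.

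Next, $G=(2F_1+F_2)F_2$ has integral $\|F_2\|_2^2$. It satisfies $\|G\|_2^2\le4N$, and $\Delta(G)=0$ since $2s^2<n$. By (2), $Q_n(G)\to\Phi(x_+)$ in probability. Since $F_1^2=(F_1+F_2)^2-G$,
$$\|w\|_2^2=Q_n(F_1^2)\to\Phi(x_-)-\Phi(x_+)\quad\text{in probability.}$$

*Step 3: the Fourier transform of the weights.* By (2), $\mathbb E\,W(0)^2\le1$. We also have $\|W\|_4^4=\sum_dR(d)^2$, where $R(d)=\sum_iw(i)w(i+d)$, and $R(0)$ is controlled by Step 2. For $d\neq0$, replacing $\mathbf a$ by $d\mathbf a$ shows that $R(d)$ has the law of $R(1)$. The sequence $(\mathbf U_i)$ is stationary, so
$$\mathbb E\sum_{d\ne0}R(d)^2\le n\,\mathbb ER(1)^2=\sum_{c\in\mathbb Z_n}\mathbb E\big[F_1(\mathbf U_0)F_1(\mathbf U_1)F_1(\mathbf U_c)F_1(\mathbf U_{c+1})\big].$$
Expand the four factors with frequencies $\mathbf x,-\mathbf y,-\mathbf x',\mathbf y'$. A term survives only if
$$\mathbf x'-\mathbf x=\mathbf y'-\mathbf y\equiv c(\mathbf x-\mathbf y)\pmod n.$$

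If $\mathbf x=\mathbf y$, all four vectors coincide. These terms contribute $n\sum|\hat F_1|^4=o(1)$.

If $\mathbf x\ne\mathbf y$, the vectors determine $c$. The $2\times2$ minors of $(\mathbf x'-\mathbf x,\mathbf x-\mathbf y)$ are divisible by $n$ and are $O(s^4)$, so they vanish. Hence $\mathbf x'-\mathbf x=q(\mathbf x-\mathbf y)$ for one of $O(s^4)$ rationals $q$. A given $q$ contributes at most
$$\Big(\sum_{z\in\mathbb Z^2}\sqrt{\rho(z)\rho(T_qz)}\Big)^{s-\ell},\qquad\rho=\rho_2\otimes\rho_2,\quad T_q(x,y)=(x,y)+q(x-y)(1,1).$$
This equals 1 for $q=0$. For $q\neq0$, the map $T_q$ has infinite order, so Lemma 3 gives the bound $\theta^{s-\ell}$. Therefore $\mathbb E\sum_{d\ne0}R(d)^2\le1+o(1)$.

*Step 4: the limit law.* Take $\ell\ge1$ and write $f=F_1\otimes\xi+F_2\otimes\xi+G'$. The Fourier series of $G'$ is part of that of $f$, with $\int G'=\mu$ and $\|G'\|_2^2=O(1/\ell)+o(1)$. By (2) and Lemma 2(i), its contribution to $\sqrt n\,g_n$ has mean square $O(1/\ell)+o(1)$. The function $F_2\otimes\xi$ has $o(n)$ frequencies, all nonzero modulo $n$. With probability tending to one, none of them is in $L_s^*$, and it contributes nothing. What remains is $\sqrt n\,Q_n(F_1\otimes\xi)$.

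For two independent shifts, and given the first $s-\ell$ coordinates of $\mathbf a$ and of the shifts, this remaining term is the pair $(S_1,S_2)$ of Section 3.2. Given $\eta>0$, Steps 1–3 provide a constant $K$, independent of $\ell$, such that for any $\ell$ and $\delta$ the hypotheses of Proposition 6 hold with probability at least $1-\eta$ for large $s$. Letting $s\to\infty$, then $\ell\to\infty$, then $\eta\to0$, we find that the two errors multiplied by $\sqrt n$ converge to independent normal variables with the variance in (3). This proves (3).

*Step 5: the variance.* Take $\ell=0$. By (1), the left side of (4) is $n\sum_{\mathbf 0\neq\mathbf h\in L_s^*}|\hat f(\mathbf h)|^2$. As in Step 4, $F_2$ and $F_3$ contribute $o_P(1)$. The contribution of $F_1$ has mean $\|F_1\|_2^2\to1-\Phi(x_+)$.

For two frequencies of $F_1$, the events $\mathbf h\in L_s^*$ and $\mathbf h'\in L_s^*$ are independent unless $\mathbf h'=q\mathbf h$ for one of $O(s^4)$ nonzero rationals $q$. Using $n|\hat F_1|^2\le1$ and Lemma 3 for $q\ne\pm1$, the variance of this contribution is at most
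$$n\sum_q\sum_{\mathbf h}|\hat F_1(\mathbf h)\hat F_1(q\mathbf h)|^2\le2n\sum_{\mathbf h}|\hat F_1(\mathbf h)|^4+O(s^4\theta^s)\to0.$$
This proves (4). □

## 4. Error distribution outside the window

### 4.1. Tails of products

Both remaining regimes use the following form of the tilting argument of Bahadur and Ranga Rao (1960). We call a measure on $(0,\infty)$ *nonlattice* if its image under the logarithm is not carried by an arithmetic progression.

**Lemma 7.** *Let $m$ be a nonlattice measure on $(0,\infty)$ such that $\psi(p)=\log\int y^p\,m(dy)$ is finite near $\alpha\in(0,2)$. Let $m_s$ be its $s$-fold multiplicative convolution, and suppose that $(\log c_s)/s\to\alpha\psi'(\alpha)-\psi(\alpha)$. Then there is $t=t(s)$ such that, for fixed $y,\epsilon>0$,*
$$t^\alpha e^{-s\psi(\alpha)}=c_se^{o(s)},\qquad c_sm_s((yt,\infty))\to y^{-\alpha},\qquad\limsup\frac{c_s}{t^2}\int_{(0,\epsilon t]}z^2m_s(dz)\le C\epsilon^{2-\alpha}.$$

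*Proof.* Since $p\psi'(p)-\psi(p)$ is strictly increasing, the intermediate value theorem gives $p=p_s\to\alpha$ with
$$c_se^{s(\psi(p)-p\psi'(p))}=p\sqrt{2\pi s\psi''(p)}.$$
Put $t=e^{s\psi'(p)}$, which gives the first assertion. Under the probability $z^pe^{-s\psi(p)}m_s(dz)$, the variable $Z=\log(z/t)$ is a centered sum of $s$ independent terms of variance $\psi''(p)$, and
$$c_sm_s((yt,\infty))=p\sqrt{2\pi s\psi''(p)}\;\mathbb E[e^{-pZ};\,Z>\log y].$$

The Berry–Esseen theorem bounds the probability of each unit interval by $C/\sqrt s$. The right side is therefore at most $Cy^{-p}$ for all $y>0$, and integration gives the third assertion.

The nonlattice local limit theorem (Stone, 1965) says that $\sqrt{2\pi s\psi''(p)}\,\mathbb P[Z\in I]\to|I|$ for bounded intervals $I$. Its proof is uniform for $p$ near $\alpha$, since the third moments are bounded and the characteristic functions are jointly continuous, with modulus less than one away from the origin. This and the preceding bound give the second assertion. □

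### 4.2. Small samples

Replacing $\phi$ by $-\phi$ if necessary, assume that $\phi$ takes a positive value. For $0<\alpha<2$, let $\Pi(dy)=\alpha y^{-\alpha-1}dy$ on $(0,\infty)$ if $\phi\ge0$, and let $\Pi(dy)=\frac\alpha2|y|^{-\alpha-1}dy$ on $\mathbb R\setminus\{0\}$ otherwise. Let $\gamma_\alpha$ be the stable law with Lévy measure $\Pi$ and zero drift for the truncation function $y\,\mathbb I[|y|\le1]$.

**Theorem 8.** *Suppose that $\lambda<H_-$, and define $\alpha\in(0,2)$ by $H_-(\alpha)=\lambda$. There is $t=n^{1/\alpha}\|\phi\|_\alpha^s\,e^{o(s)}$ such that, with $b=-n\,\mathbb E[f;\,|f|>t]$,*
$$\mathcal L\big((ng_n(\mathbf U)-b)/t\mid\mathbf a\big)\to\gamma_\alpha\quad\text{in probability.}$$
*The MC error has the same limit with the same $t$ and $b$.*

*Proof.* Apply Lemma 7 with $c_s=n$ to the law of $|\phi(U)|$, whose support contains an interval.

If $\phi$ changes sign, the Lipschitz condition implies that the law of $\phi(U)$ dominates a multiple of Lebesgue measure on some interval $[-c,c]$. The law of $f(\mathbf U)$ is then symmetric, apart from a component whose absolute moment of order $\alpha$ is at most $(\theta e^{\psi_-(\alpha)})^s$ with $\theta<1$. By Markov's inequality, that component does not affect the limiting tails. In both cases, the tails of $n\,\mathbb P[f(\mathbf U)/t\in\cdot\,]$ converge to those of $\Pi$. The assertion for MC now follows from the classical limit theorem for triangular arrays.

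For the lattice, take two independent shifts, with points $\mathbf U_i^c$ for $c=1,2$. We call $c$ the *color* of the index $(i,c)$.

*Step 1: large values avoid short relations.* Fix $\ell\ge1$ and $\epsilon>0$, and write $f=F\otimes\xi_0$ with $\xi_0=\phi^{\otimes\ell}$. Call $(i,c)$ *heavy* if $|F(\mathbf U_i^c)|>\epsilon t$. The expected number of heavy indices is bounded, because $\mathbb P[|F|>\epsilon t]\,\mathbb P[|\xi_0|>1]\le\mathbb P[|f|>\epsilon t]$.

A *relation* among distinct indices $(i_1,c_1),\dots,(i_k,c_k)$ is a nonzero $\mathbf m\in\mathbb Z^k$ that sums to zero over each color and satisfies $\mathbf m\cdot\mathbf i\equiv0\bmod n$. Its height is $\|\mathbf m\|_\infty$. The vector formed by one given coordinate of the $k$ points has Fourier coefficient 1 at $\mathbf 0$ and at the relations, and 0 elsewhere.

We claim that for fixed $k$ and $D$, with probability tending to one, no $k$ heavy indices have a relation of height at most $D$. For $k\le2$, there are no relations of height less than $n$. Let $k\ge3$ and argue by induction. It suffices to fix the colors and a primitive $\mathbf m$ with no zero entry. It also suffices to consider tuples whose first $k-1$ indices have no relation of height at most $D_s$, where $D_s\to\infty$ slowly.

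Eliminating the last entry shows that, for such tuples and large $s$, every relation of bounded height is a multiple of $\mathbf m$. Thus one coordinate of the $k$ points converges in law, uniformly over these tuples, to a vector $\mathbf X$ uniform on the group $\{\mathbf x\in(\mathbb R/\mathbb Z)^k:\mathbf m\cdot\mathbf x=0\}$. Any $k-1$ entries of $\mathbf X$ are independent and uniform. With $\nu=\nu_\alpha$, the Cauchy–Schwarz inequality gives
$$\theta:=\mathbb E\Big[\sqrt{\nu(X_1)\nu(X_2)}\;\nu(X_3)\cdots\nu(X_k)\Big]<1,$$
since equality would force $\nu(X_1)=\nu(X_2)$ almost surely.

At a heavy index, $\nu^{\otimes(s-\ell)}\ge ne^{-o(s)}$ by Lemma 7. By Markov's inequality and the independence of the coordinates, all $k$ indices are heavy with probability at most $n^{-(k-1)}\theta^se^{o(s)}$. At most $n^{k-1}$ tuples satisfy $\mathbf m$, which proves the claim.

*Step 2: Poisson convergence.* We use the last $\ell$ coordinates as nearly independent marks, following the classical idea that independent displacements produce Poisson processes (Liggett, 1978). Let $\omega_1,\omega_2\ge0$ be Lipschitz with compact support in $\mathbb R\setminus\{0\}$, and define
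$$q_c(y)=\mathbb E\big[1-e^{-\omega_c(y\xi_0(\mathbf Y))}\big],\qquad\mathbf Y\sim U(0,1)^\ell.$$
Each $q_c$ is Lipschitz and of bounded variation. Also $\eta_\ell:=\max_c\|q_c\|_\infty\to0$ as $\ell\to\infty$, since $\log|\xi_0(\mathbf Y)|$ is a sum of $\ell$ independent copies of a nondegenerate variable.

Choose $\epsilon$ so small that only heavy indices contribute below, and condition on the first $s-\ell$ coordinates. By Step 1 and Weyl's criterion, the values of $\xi_0$ at the heavy indices are asymptotically independent copies of $\xi_0(\mathbf Y)$. Hence
$$\mathbb E\exp\Big(-\sum_{i,c}\omega_c(f(\mathbf U_i^c)/t)\Big)=\mathbb E\prod_{i,c}\big(1-q_c(F(\mathbf U_i^c)/t)\big)+o(1).$$
The sum $\Sigma=\sum_{i,c}q_c(F(\mathbf U_i^c)/t)$ has mean tending to $I=\sum_c\int(1-e^{-\omega_c})\,d\Pi$. Its variance is at most $2\eta_\ell I+o(1)$, by Lemma 2(ii) with $p=\alpha$. For large $\ell$, the product lies between $e^{-(1+\eta_\ell)\Sigma}$ and $e^{-\Sigma}$. Letting $\ell\to\infty$ shows that the left side tends to $e^{-I}$. The values $f(\mathbf U_i^c)/t$ therefore converge to two independent Poisson processes of intensity $\Pi$, one for each color.

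*Step 3: summation.* Let $\tau_\epsilon(y)$ equal $y$ for $|y|\le\epsilon$, vanish for $|y|\ge2\epsilon$, and interpolate linearly. By Lemmas 2(ii) and 7, $\sum_i\tau_\epsilon(f(\mathbf U_i^c)/t)$ has variance at most $C\epsilon^{2-\alpha}+o(1)$. The sums of the complementary function $y-\tau_\epsilon(y)$ converge jointly to the corresponding Poisson sums, by Step 2 and the convergence of the tails. Centering and letting $\epsilon\to0$, we find that the two normalized errors converge to $\gamma_\alpha\otimes\gamma_\alpha$. □

### 4.3. Large samples

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $\Theta_1,\Theta_2,\dots$ be independent $U(0,1)$ variables, independent of $\Gamma=(\Gamma_l)$.

**Theorem 9.** *Suppose that $\hat\phi(h)=O(|h|^{-\kappa})$ with $\kappa\ge1$, and that the finite values of $\log|\hat\phi(h)|$ do not all lie in one arithmetic progression. Suppose that $H_+(\alpha)=\lambda$ for some $\alpha\in(1/\kappa,2)$, so that $\lambda>H_+$. Then there is $t=n^{-1/\alpha}\|\hat\phi\|_\alpha^s\,e^{o(s)}$, with $t\sqrt n$ exponentially small in $s$, such that the random law $\mathcal L(g_n(\mathbf U)/t\mid\mathbf a)$ converges in distribution to*
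$$\mathcal L\Big(2\sum_{l\ge1}\Gamma_l^{-1/\alpha}\cos(2\pi\Theta_l)\ \Big|\ \Gamma\Big).\tag{7}$$
*Jointly, $\operatorname{Var}[g_n(\mathbf U)/t\mid\mathbf a]$ converges to $2\sum_l\Gamma_l^{-2/\alpha}$. The law (7) is almost surely not normal.*

If $|\hat\phi(h)|\sim c|h|^{-\kappa}$ with $c>0$, the hypotheses hold for every $\lambda>H_+$. Indeed, $\log|\hat\phi(h)|$ then tends to $-\infty$ in steps that tend to zero, and $H_+(p)\ge-\log\max\rho_p\to\infty$ as $p\downarrow1/\kappa$. Integration by parts shows that this covers all nonconstant polynomials.

*Proof.* Apply Lemma 7 with $c_s=1/(2n)$ to the measure with a unit mass at $|\hat\phi(h)|$ for each $h$ such that $\hat\phi(h)\ne0$. The function $(\psi_+(p)-\lambda)/p$ has derivative $(\lambda-H_+(p))/p^2$. Its value at $\alpha$, which is $\lim(\log t)/s$, is therefore less than its value $-\lambda/2$ at $p=2$.

Since $\|\hat\phi\|_\alpha\ge1$ and $\kappa\alpha>1$, Lemma 2(i) gives $\Delta(f)=o(t^2)$. Fix $\epsilon>0$ and let $A=\{\mathbf h\neq\mathbf 0:|\hat f(\mathbf h)|>\epsilon t\}$. By (2) and Lemma 7, the frequencies outside $A$ contribute a mean square of at most $C\epsilon^{2-\alpha}+o(1)$ to $g_n/t$. Moreover, $|A|\sim2n\epsilon^{-\alpha}$, and $A\cap n\mathbb Z^s$ is empty for large $s$.

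Write $\rho=\rho_\alpha$. On $A$ we have $\rho^{\otimes s}\ge e^{-o(s)}/n$, while $\sum_{|h|>D}\rho(h)=O(D^{1-\kappa\alpha})$. We can thus choose $D=e^{o(s)}$ so that only $o(n)$ elements of $A$ have $\|\mathbf h\|_\infty>D$. With probability tending to one, none of these is in $L_s^*$. Let $A'$ contain one vector from each remaining pair $\pm\mathbf h$.

Fix $k$. For $k$ vectors of $A'$, all minors are at most $k!D^k<n$ in absolute value, so the rank is the same over $\mathbb Q$ and modulo $n$. We claim that only $o(n^r)$ tuples of $k$ distinct vectors have rank $r<k$.

After reordering, $\mathbf h_1,\dots,\mathbf h_r$ are independent and the others are rational combinations of them. By Cramer's rule, there are $e^{o(s)}$ choices for the coefficients. Fix them, and write $\mathbf h_{r+1}=\sum_{l\le r}q_l\mathbf h_l$, where we may assume $q_1\ne0$. The lower bound on $\rho^{\otimes s}$ shows that there are at most $n^re^{o(s)}\theta_{\mathbf q}^s$ such tuples, where
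$$\theta_{\mathbf q}=\sum_{\mathbf x\in\mathbb Z^r}\sqrt{\rho(x_1)\rho(\mathbf q\cdot\mathbf x)}\;\rho(x_2)\cdots\rho(x_r).$$
If $q_1\ne\pm1$, Lemma 3 applied to the sum over $x_1$ gives $\theta_{\mathbf q}\le\theta$. Otherwise another $q_l$ is nonzero, because $\mathbf h_{r+1}\ne\pm\mathbf h_1$. Then $\sum_{l\ge2}q_lx_l\ne0$ with probability at least $1-\max\rho$, and Lemma 3 gives $\theta_{\mathbf q}\le1-(1-\theta)(1-\max\rho)$. This proves the claim.

A tuple of rank $r$ lies in $L_s^*$ with probability $n^{-r}$. Dependent tuples are therefore negligible in every factorial moment of the point process $\{|\hat f(\mathbf h)|/t:\mathbf h\in A'\cap L_s^*\}$. By Lemma 7, these moments converge to those of the Poisson process formed by the points $\Gamma_l^{-1/\alpha}>\epsilon$.

The claim also shows that the vectors of $A'\cap L_s^*$ are linearly independent with probability tending to one. In that case the phases $\mathbf h\cdot\mathbf U\bmod1$ are independent and uniform given $\mathbf a$. Substituting in (1) and letting $\epsilon\to0$ proves both convergence statements. Finally, the fourth cumulant of (7) is $-6\sum_l\Gamma_l^{-4/\alpha}<0$. □

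After standardization, (7) is the law of $\sum_l\sqrt{2P_l}\cos(2\pi\Theta_l)$ given the weights $P_l=\Gamma_l^{-2/\alpha}/\sum_k\Gamma_k^{-2/\alpha}$. These weights have the Poisson–Dirichlet distribution with parameters $(\alpha/2,0)$. The limit is symmetric, with excess kurtosis $-\frac32\sum_lP_l^2$, so its departure from normality is opposite to the heavy tails of Theorem 8. For Haar-random lattices, related Poisson and Poisson–Dirichlet statistics of short vectors appear in Södergren (2011) and Kaminaga (2026).

## 5. Examples: Products of Bernoulli polynomials

**Example 1.** Let $\phi(u)=\sqrt{12}\,(u-1/2)$. Then $|\hat\phi(h)|^2=3/(\pi^2h^2)$ for $h\neq0$, and
$$H_-=\log3-\tfrac23\approx0.432,\qquad H_+=\log\frac{\pi^2}3-2\frac{\zeta'(2)}{\zeta(2)}\approx2.331,$$
with $\sigma_-^2=4/9$ and $\sigma_+^2=4(\log\zeta)''(2)\approx3.54$. On the exponential scale, the error is normal for $1.54^s<n<10.29^s$ and non-normal on both sides of this range.

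Up to scaling, this is Example 20 of L'Ecuyer, Munger and Tuffin (2010). Their lattice is a specific one with $n=2^{13}$, so our theorems do not apply to it literally, but the comparison is informative. For that $n$, the window is $3.9<s<20.9$. At $s=10$, the variances in (3) and (4) evaluate to about 0.98 and 0.99. At $s=20$, they evaluate to about 0.55 and 1. The dimension at which those authors saw normality fail thus lies almost exactly on the lower edge, where about half of the variance is carried by rare shifts. □

**Example 2.** Let $\phi(u)=\sqrt{1-\beta}+\sqrt{12\beta}\,(u-1/2)$ with $0<\beta<1$. The mean dimension of $f$ in the ANOVA sense is asymptotic to $\beta s$, and
$$H_+\approx-\beta\log\beta-(1-\beta)\log(1-\beta)+2.331\,\beta.$$
By (4), a typical lattice starts to beat MC at $n\approx e^{sH_+}$. The first two terms are the entropy of the set of active coordinates, and the third is that of the frequencies within them. For small $\beta$, each unit of mean dimension multiplies the required sample size by about $28/\beta$. □

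## Appendix A: Proof of Proposition 6

### A.1. Regularizing the weights

Fix $\epsilon\in(0,1)$ and put $M=2K^2/\epsilon$. We first show that for any $\gamma>0$, if $\delta$ is small enough, each $w=w_c$ can be replaced by a real function $\tilde w$ with
$$\|\tilde w\|_\infty\le\gamma,\qquad\|\tilde W\|_\infty\le M,\qquad\|w-\tilde w\|_2\le3\epsilon.\tag{8}$$
The construction smooths by a Bohr set, a device from additive combinatorics (see Green, 2005).

Let $W'=W\,\mathbb I[|W|\le M/2]$. The corresponding $w'$ is real, with $\|w'\|_2\le K$ and $\|w-w'\|_2\le\epsilon$. The set $J=\{i:|w'(i)|>\gamma/2\}$ has at most $4K^2/\gamma^2$ elements. By the pigeonhole principle, the symmetric set
$$B=\{x\in\mathbb Z_n:|e(ix/n)-1|\le\gamma/K\text{ for all }i\in J\}$$
has at least $\beta n$ elements, where $\beta=\beta(\gamma,K)>0$. Define
$$\chi(i)=|B|^{-1}\sum_{x\in B}e(ix/n),\qquad\tilde w=(1-\chi)w'.$$

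Considering $i\in J$ and $i\notin J$ separately gives $\|\tilde w\|_\infty\le\gamma$. The transform $\tilde W$ is $W'$ minus an average of its translates, so $\|\tilde W\|_\infty\le M$. Finally, $w-\tilde w=(1-\chi)(w-w')+\chi w$ and $\|\chi\|_2^2=n/|B|\le1/\beta$. Hence $\|w-\tilde w\|_2\le2\epsilon+\delta/\sqrt\beta$, which proves (8).

We can write $S_c=\sum_{\mathbf m}\hat\xi(\mathbf m)e(\mathbf m\cdot\mathbf Y_c)W_c(\mathbf m\cdot\mathbf b)$. If $n>D$, then $\mathbf m\cdot\mathbf b$ is uniform on $\mathbb Z_n$ for each nonzero frequency $\mathbf m$ of $\xi$. The sum $\tilde S_c$ formed with the new weights therefore satisfies
$$\mathbb E(S_c-\tilde S_c)^2\le9\epsilon^2+\hat\phi(0)^{2\ell}(K+M)^2.\tag{9}$$

### A.2. Expanding the moments

We drop the tildes and assume that $\|w_c\|_\infty\le\gamma$ and $\|W_c\|_\infty\le M$, so that also $\|w_c\|_2\le M$. Fix $k\ge1$ and colors $c_1,\dots,c_k\in\{1,2\}$. Let $\mathcal M$ be the set of $\mathbf m\in\{-D,\dots,D\}^k$ that sum to zero over each color. Then
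$$\mathbb E\prod_{l=1}^kS_{c_l}=\sum_{\mathbf i\in\mathbb Z_n^k}\vartheta(\mathbf i)^\ell\prod_lw_{c_l}(i_l),\qquad\vartheta(\mathbf i)=\sum_{\mathbf m\in\mathcal M:\ \mathbf m\cdot\mathbf i\equiv0}\ \prod_l\hat\phi(m_l).$$

Let $\mathcal V$ be the family of subspaces $V=R^\perp\subseteq\mathbb Q^k$ with $R\subseteq\mathcal M$. It has at most $(2D+1)^{k^2}$ members. Assume $n>k!D^k$. Any set consisting of vectors of $\mathcal M$ and unit vectors then has the same rank over $\mathbb Q$ and modulo $n$. Each $V$ thus has a well-defined reduction $V_n\subseteq\mathbb Z_n^k$. Reduction preserves inclusions, and it preserves the dimension $r(A)$ of the projection on each set $A$ of coordinates. Call $A$ *independent* if $r(A)=|A|$.

Each $\mathbf i$ lies in a smallest $V_n$. For that $V$,
$$\vartheta(\mathbf i)=\vartheta_V:=\mathbb E\prod_l\phi_D(X_l),$$
where $\mathbf X$ is uniform on the subtorus of $(\mathbb R/\mathbb Z)^k$ spanned by $V$. Let $\Lambda_V=\sum_{\mathbf i\in V_n}\prod_lw_{c_l}(i_l)$, and let $\Lambda_V^\circ$ be the same sum restricted to those $\mathbf i$ whose smallest subspace is $V$. Then
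$$\mathbb E\prod_lS_{c_l}=\sum_{V\in\mathcal V}\vartheta_V^\ell\Lambda_V^\circ,\qquad\Lambda_V=\sum_{V'\subseteq V}\Lambda_{V'}^\circ.\tag{10}$$
Induction on the dimension gives
$$|\Lambda_V^\circ|\le(1+|\mathcal V|)^k\max_{V'\subseteq V}|\Lambda_{V'}|.\tag{11}$$

The sum of $\prod_{l=1}^jw_{c_l}(i_l)$ over a coset of a subspace of $\mathbb Z_n^j$ is at most $M^j$ in absolute value. Indeed, Poisson summation writes it as an average, over the orthogonal subspace, of products $\prod_lW_{c_l}(x_l)$ times unimodular factors. In particular, $|\Lambda_V|\le M^k$.

### A.3. Three types of subspaces

Call $V$ *crowded* if $|A|>2r(A)$ for some $A$. Subspaces of a crowded space are crowded. We use the Rado–Horn theorem (Horn, 1955): a finite family of vectors splits into two linearly independent subfamilies if and only if each of its subfamilies has at most twice as many members as its rank.

*Crowded subspaces.* Take a minimal $A$ with $|A|>2r(A)$ and remove one element. By the Rado–Horn theorem, the rest splits into two independent sets, and both must have size $r(A)$. The coordinates in either set parametrize the projection of $V_n$ on $A$.

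Sum first over the coordinates outside $A$, using the coset bound. Bound the weight of the removed element by $\gamma$, and apply the Cauchy–Schwarz inequality to the two independent sets. This gives
$$|\Lambda_V|\le M^{k-|A|}\,\gamma\,M^{2r(A)}=\gamma M^{k-1}.$$
By (11), the crowded subspaces contribute at most $C_{k,\ell}M^k\gamma$ to the moment in (10).

*Matchings.* Call $V$ a *matching* if it is defined by equations $x_l=x_{l'}$ for a partition of the coordinates into pairs of equal color. Then $\vartheta_V^\ell=\|\xi\|_2^k=1-O(1/\ell)$, and $\Lambda_V$ is the product of $\|w_c\|_2^2$ over the pairs. Every proper subspace of a matching is crowded, so $|\Lambda_V-\Lambda_V^\circ|\le C_{k,\ell}M^k\gamma$. The sum of $\Lambda_V$ over all matchings is exactly the required mixed moment of $N(0,\|w_1\|_2^2)\otimes N(0,\|w_2\|_2^2)$.

*The remaining subspaces.* Suppose that $V$ is neither crowded nor a matching. We show that $|\vartheta_V|\le\theta<1$ for large $\ell$, with $\theta$ depending only on $\phi$ and $k$.

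The space $V$ contains the indicator vector of each color. Two coordinates are therefore proportional on $V$ only if they are equal on $V$ and have the same color. A class of equal coordinates has at most two members. Not all classes have two, since $\dim V\ge k/2$ would then make $V$ a matching. Hence some $X_{l_0}$ is independent of each other single $X_l$.

By the Rado–Horn theorem, split the coordinates into independent sets $I_1,I_2$. Put $Z_j=\prod_{l\in I_j}|\phi(X_l)|$. Within each $I_j$, the $X_l$ are independent and uniform, so $\mathbb EZ_j^2=1$. For $T=\log Z_1-\log Z_2$, the conditional mean $\mathbb E[T\mid X_{l_0}]$ is $\pm\log|\phi(X_{l_0})|$ plus a constant. Therefore
$$\mathbb E|T|\ge\inf_{y\in\mathbb R}\int_0^1\big|\log|\phi(u)|-y\big|\,du>0.$$

The laws of $\log Z_1$ and $\log Z_2$ belong to a fixed finite set of integrable laws. If $\mathbb E(Z_1-Z_2)^2$ tended to zero along some sequence of such subspaces, $T$ would tend to zero in probability and hence in $L^1$, a contradiction. So $\mathbb EZ_1Z_2\le\theta'<1$, uniformly in $V$ and $D$. Replacing $\phi$ by $\phi_D$ one factor at a time, and applying the Cauchy–Schwarz inequality to $I_1$ and $I_2$, gives
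$$|\vartheta_V|\le\theta'+k\|\phi-\phi_D\|_2\le\theta<1$$
for large $\ell$. By (11) and $D=\ell^2$, these subspaces contribute at most $C_k\ell^{C_k}\theta^\ell M^k$.

### A.4. Conclusion

Each mixed moment of order $k$ of $(\tilde S_1,\tilde S_2)$ differs from that of $N(0,\|\tilde w_1\|_2^2)\otimes N(0,\|\tilde w_2\|_2^2)$ by at most
$$C_kM^k\big(\ell^{-1}+\ell^{C_k}\theta^\ell\big)+C_{k,\ell}M^k\gamma.\tag{12}$$
Centered normal laws with variances at most $M^2$ form a compact family, and each is determined by its moments. There are thus $k_0$ and $\epsilon'>0$, depending only on $\epsilon$ and $M$, such that agreement of the moments up to order $k_0$ within $\epsilon'$ implies a distance of at most $\epsilon$.

Choose the parameters in the following order:

1. Take $\epsilon$ small in terms of $\eta$. This fixes $M$, $k_0$ and $\epsilon'$.
2. Take any $\ell$ large enough that the first term of (12) is below $\epsilon'/2$ for $k\le k_0$, and the last term of (9) is below $\epsilon^2$.
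3. Take $\gamma$ small enough that the second term of (12) is below $\epsilon'/2$ for $k\le k_0$.
4. Take $\delta$ small enough that (8) holds and $1/\delta>k_0!D^{k_0}$.

By (8), (9) and (12), the distance in Proposition 6 is then at most an absolute constant times $\epsilon$. □
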